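\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cb}{\mathcal B}
\newcommand{\cd}{\mathcal D}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\cn}{\mathcal N}
\newcommand{\ct}{\mathcal T}
\newcommand{\cx}{\mathcal X}
\newcommand{\reals}{\mathbb R}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\E}{\mathbb E}

\title{The radius of learnable kernel classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
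\maketitle

\begin{abstract}
Affine functionals of norm $R$ over the unit ball of a Hilbert space can be learned w.r.t.\ the hinge loss from $O(R^2)$ examples. Daniely, Linial and Shalev-Shwartz proved a converse. If such a class is properly learnable from $m$ examples over some domain, then the inner product can be changed so that the domain lies in a unit ball and every learner returns a functional of norm $O(m^3)$. They asked for the sharp form of this statement.

We give it. The best bound that holds for every learner is $\Theta(m^2)$. The norm that is actually needed in order to compete with the class is $\Theta(m^{3/2})$ in the worst case. Our main result is the lower bound: a class that is learnable from $m$ examples, such that for every inner product there is a realizable distribution on which all functionals of norm $o(m^{3/2})$ are essentially as bad as the zero function. Thus, the norm-based estimate of the sample complexity can be the cube of the truth, even after the best linear change of coordinates, and this is the largest possible gap.

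We determine the first quantity for every convex surrogate, and the second for a family that includes the logistic, absolute and squared losses. We also show that norm-constrained SVM in the best coordinates always succeeds with $O(m^2\log m)$ examples, and may need $\Omega(m^2)$.
\end{abstract}

\section{Introduction}

Let $\cx$ be a bounded subset of a Hilbert space, typically the image of a feature map. A kernel based learner receives labeled points of $\cx$ and looks for an affine functional of bounded norm whose convex loss is nearly minimal. The usual analysis of such a learner rests on a single number. If $\cx$ lies in a unit ball and the functionals have norm at most $R$, then $O(R^2/\epsilon^2)$ examples suffice for the hinge loss.

For a given $\cx$ this estimate may be very pessimistic, since $R$ depends on the coordinates in which the problem is written. It is natural to ask whether a poor choice of coordinates is the only reason. \citet{DLS} showed that, up to a polynomial, it is. If the class can be learned from $m$ examples, by any method, then under a suitable inner product $\cx$ lies in a unit ball and the learned functional has norm $O(m^3)$. This is the step that turns their lower bounds on the norm of kernel predictors into lower bounds on sample complexity. They expected that much better bounds hold, and left this as an open problem.

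An exact converse would give norm $O(\sqrt m)$. We show that the problem has two answers, and that neither of them is $\sqrt m$.
\begin{itemize}
\item If the bound has to hold for the output of \emph{every} learner, as in the original statement, then the right order is $m^2$.
\item If we only ask for \emph{some} nearly optimal functional of small norm, then the right order is $m^{3/2}$.
\end{itemize}
The second answer concerns the geometry of the class and does not refer to a particular algorithm. Most of the paper is devoted to its lower bound. We now state the problem precisely and describe earlier work.

\subsection{Learning affine functionals}

Let $H$ be a real Hilbert space, let $\cx\subset H$ be nonempty and bounded, and let $C>0$. Write $\Lambda_{w,b}(x)=\inner{w,x}+b$. By a \emph{class} we always mean the domain $\cx$ together with the set
\[
\cf=\cf_H(\cx,C)=\{\Lambda_{w,b}:\|w\|\le C,\ b\in\reals\}.
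\]
A \emph{surrogate loss} is a convex function $l:\reals\to\reals$ that dominates the $0$-$1$ loss. As in the lemma of \citet{DLS}, we require that $\kappa:=-\partial_+l(0)>0$, where $\partial_+$ is the right derivative. The main example is the hinge loss $(1-u)_+$. For a distribution $\cd$ on $\cx\times\{\pm1\}$, put
\[
\Err_\cd(f)=\E_{(x,y)\sim\cd}\,l(yf(x)),\qquad \OPT_\cd=\inf_{f\in\cf}\Err_\cd(f).
\]

Throughout, we fix $l$, an accuracy $0<\epsilon<l(0)-\inf l$ and a confidence $0<\delta\le\frac14$. (For larger $\epsilon$, the zero function is always good enough.) Unless stated otherwise, constants in asymptotic notation depend only on $l,\epsilon,\delta$. A possibly randomized algorithm \emph{learns $\cf$ from $m$ examples} if, given $m$ i.i.d.\ examples from any $\cd$, it returns $f\in\cf$ such that $\Err_\cd(f)\le\OPT_\cd+\epsilon$ w.p.\ $\ge1-\delta$. We make the usual measurability assumptions.

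\subsection{Renormings}

A \emph{renorming} $s$ consists of an equivalent inner product $\inner{\cdot,\cdot}_s$ on $H$ and a center $x_s\in H$, such that $\|x-x_s\|_s\le1$ for all $x\in\cx$. The norm of an affine functional under $s$ is
\[
\|\Lambda_{w,b}\|_s=\sup\{\inner{w,x}:\|x\|_s\le1\}.
\]
A renorming may depend on the class, but not on the distribution. In these terms, Lemma 5.15 of \citet{DLS} provides, for every class that is learnable from $m$ examples, a renorming under which the output of every such learner has norm $O(m^3)$ w.p.\ $\ge1-2e\delta$.

The requirement that the learner return a member of $\cf$ is essential. Consider the hinge loss and $\cx=[-1,1]$. If predictions may be clipped to $[-1,1]$, then the sample complexity is bounded independently of $C$. Yet fitting the two examples $\pm(1/C,1)$ takes norm $\Omega(C)$ under every renorming.

\subsection{Previous Results and Related Work}

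The closest work is that of \citet{DLS}. We know of no later improvement of their exponent $3$, and of no earlier example showing how far it can be lowered. Our upper bounds keep their plan, which is to bound the dimension by a shattering argument and the size of the output by adding a little noise. Lemma~\ref{lem:noise} below is their Lemma 5.14, with different constants.

For general concept classes, learnability does not imply an embedding with a large margin \citep{BES}. \citet{ALMW} prove a statement of this kind even for embeddings into Banach spaces. \citet{KMS} ask whether a degenerate feature map can allow low norm predictors to be learned from far fewer than $R^2$ examples. Their formal question concerns realizable learning and arbitrary new embeddings, and differs from ours. Bounds that adapt to the domain or to the marginal distribution were given by \citet{MS} and \citet{SST10}. They concern shattering dimensions and classification error, for which very large values of the predictor carry no extra cost. In our problem such values are the main issue.

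Empirical risk minimization is known to be suboptimal in general stochastic convex optimization \citep{SSSS,Feldman}. Theorem~\ref{thm:svm} gives a quadratic gap for the hinge loss of affine functionals, which persists under every Euclidean constraint.

Several of our tools are borrowed. The renorming is a regularized $D$-optimal design \citep{KW}, obtained by the exchange argument that is used for volumetric spanners \citep{HK,BMV}. We analyze it with restricted invertibility \citep{BT,SS}. Lemma~\ref{lem:correct} is a duality argument of the type used in compressed sensing \citep{CT}. The analysis of gradient descent in Lemma~\ref{lem:learn} follows \citet{SrST}.

\section{Results}

We first define the quantity that we study, and the features of the loss that determine it.

\begin{definition}[Radius]
The \emph{radius} $\rad(\cf)$ is the infimum of all $R$ for which there is a renorming $s$ such that, for every distribution $\cd$,
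\[
\inf\{\Err_\cd(f): f\text{ is affine},\ \|f\|_s\le R\}\le\OPT_\cd+\epsilon .
\]
We denote by $R(m)$ the supremum of $\rad(\cf)$ over all classes that are learnable from $m$ examples.
\end{definition}

The functional $f$ in this definition need not belong to $\cf$. This makes our lower bound stronger. Our upper bound does produce a member of $\cf$.

\begin{definition}[Growth of the loss]
For $t\ge0$ let $\Psi(t)=\max\{l(t),l(-t)\}-l(0)$. Define
\[
\rho(m)=\Psi^{-1}(m),\qquad
r(m)=\max\Big\{\Big(\sum_{i=1}^m u_i^2\Big)^{1/2}:\ u\in\reals^m,\ \sum_{i=1}^m\Psi(|u_i|)\le m^2\Big\}.
\]
The loss $l$ is \emph{tame} if $\sqrt{1+l}$ is Lipschitz.
\end{definition}

All Lipschitz surrogates are tame, and so are $|1-u|^p$ and $(1-u)_+^p$ for $1\le p\le2$.

\subsection{Main Results}

We begin with the worst case radius of a learnable class.

\begin{theorem}\label{thm:main}
For every tame surrogate, $R(m)=\Theta\big(\sqrt m\,\rho(m)\big)$. In particular, for the hinge loss, $R(m)=\Theta(m^{3/2})$.
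\end{theorem}

This is a consequence of the next two theorems.

\begin{theorem}\label{thm:lower}
Let $l$ be a tame surrogate. There is $c>0$ such that for every large enough $m$ there is a class $\cf$, over a finite domain, with the following properties. It is learnable from $m$ examples, and for every renorming $s$ there is a distribution $\cd$ such that $\OPT_\cd\le l(0)-\epsilon-c$, while every affine functional $f$ satisfies
\[
\Err_\cd(f)\ge l(0)-\frac{\|f\|_s}{c\sqrt m\,\rho(m)} .
\]
For the hinge loss, $\OPT_\cd=0$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $l$ be any surrogate, and let $\cf$ be learnable from $m$ examples. There is a renorming $s$ with the following properties.
\begin{enumerate}
\item For every $f_0\in\cf$ there is $f\in\cf$ with $\sup_{\cx}|f|=O(\rho(m))$ and $\|f\|_s=O(\sqrt m\,\rho(m))$, such that
\[
l(yf(x))\le l(yf_0(x))+\epsilon\qquad\text{for all }(x,y)\in\cx\times\{\pm1\}.
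\]
\item For every algorithm that learns $\cf$ from $m$ examples, and every distribution, the output $f$ satisfies $\|f\|_s=O(r(m))$ w.p.\ $\ge1-2\delta$.
\end{enumerate}
\end{theorem}

The first part is pointwise, so the replacement of $f_0$ by $f$ requires no knowledge of the distribution. The second part is the statement of \citet{DLS} with $r(m)$ in place of $m^3$. Note that $r(m)=O(m^2)$ for every surrogate. This part cannot be improved for any loss.

\begin{theorem}\label{thm:every}
Let $l$ be any surrogate. For every large enough $m$ there are a class, an algorithm that learns it from $m$ examples, and a distribution, such that for every renorming $s$ the output $f$ satisfies $\|f\|_s=\Omega(r(m))$ w.p.\ $\ge0.99$.
\end{theorem}

For the common losses we obtain the following orders of magnitude.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Loss & Previous bound & Every learner & Radius $R(m)$\\ \hline
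hinge, logistic, absolute & $O(m^3)$ & $\Theta(m^2)$ & $\Theta(m^{3/2})$\\
$|1-u|^p$ or $(1-u)_+^p$, \ $1<p<2$ & $O(m^3)$ & $\Theta(m^{2/p})$ & $\Theta(m^{1/2+1/p})$\\
squared, squared hinge & $O(m^3)$ & $\Theta(m)$ & $\Theta(m)$
\end{tabular}
\end{center}

\subsection{Review of the proofs' main ideas}

In this informal section $l$ is the hinge loss.

\subsubsection*{The upper bounds}
Learnability has two consequences. First, the class has only $O(m)$ effective dimensions. More precisely, there are $O(m)$ points $x_i$ and a renorming in which $\|f\|_s$ is controlled by the Euclidean norm of the vector $(f(x_i))_i$. Second, a learner cannot detect noise of total mass $1/(2m)$, so the \emph{average} of $|f(x_i)|$ is $O(m)$. Together these give $O(m^2)$. A learner can really reach this bound, by hiding a single spike of height about $m^2$ at a random point. Such spikes are never needed, however. By a minimax argument, every functional is dominated by one whose \emph{maximum} is $O(m)$. This gives $O(m^{3/2})$.

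\subsubsection*{The obstacle to a matching example}
To match $m^{3/2}$ we need $T\approx m$ nearly orthogonal functions, each of height $\Gamma\approx m$ on most of the domain, and each indispensable for some distribution. In the obvious examples the costs of height and dimension multiply. Put noise of mass $1/(\Gamma T)$ on each of $T/2$ unknown points. The best functional uses its spare large directions to vanish on these points, and a learner needs about $\Gamma T$ examples to locate them. We need a class in which the two costs add.

\subsubsection*{The construction}
The domain has $O(T)$ points. For $t\le T$, we pick a random set $B_t$ of small constant density $q$. We also pick a random function $h_t$ that vanishes exactly on $B_t$, and random signs $\chi_t$ supported on $B_t$. The class consists of the functions
\[
\sum_t a_t(\Gamma h_t+\chi_t)+g+b,
\]
where $g$ is orthogonal to all the $h_t$ and $\chi_t$, and $(a,g)$ has bounded norm. To predict $\chi_t$ on $B_t$, one must carry along a large combination of the $h$'s. A trace argument turns this into the lower bound $\Gamma\sqrt T$.

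\subsubsection*{Why the class is learnable}
The argument has three steps.
\begin{enumerate}
\item Scaling a large function down does harm only on the points where it is small. The component $g$ can repair any $O(q^2)$ fraction of the domain, although it cannot repair a whole set $B_t$.
\item A function that involves two or more large directions is small on only an $O(q^2)$ fraction of the domain. We can therefore scale it down and repair it. Hence no distribution needs more than \emph{one} large direction.
\item For a given distribution only $O(1)$ directions are worth using, and the sample reveals them. What is left is one parameter of size $\Gamma$ and a bounded function on $O(T)$ points. These can be learned from $O(\Gamma+T)$ examples.
\end{enumerate}

\section{Additional Results}

{\bf The sample complexity of SVM.} Let $l$ be the hinge loss and let $\epsilon<\frac12$. Given a renorming $s$ and $R>0$, consider the program that minimizes the empirical loss over
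\[
\cb(s,R)=\{f\in\cf:\|f\|_s\le R,\ |f(x_s)|\le R\}.
\]
We say that $(s,R)$ \emph{succeeds with $n$ examples} if for every $\cd$, w.p.\ $\ge1-\delta$, every solution of the program has error at most $\OPT_\cd+2\epsilon$. Quantifying over all solutions is the convention of \citet{Feldman} and \citet{KMS}. By Theorem~\ref{thm:main}, the norm-based analysis gives $n=O(m^3)$, and in general nothing better. The true exponent is $2$.

\begin{theorem}\label{thm:svm}
For every class that is learnable from $m\ge2$ examples, some pair $(s,R)$ succeeds with $O(m^2\log m)$ examples. For the class of Theorem~\ref{thm:lower}, every pair $(s,R)$ needs $\Omega(m^2)$ examples.
\end{theorem}

{\bf Convex domains.} The domain in Theorem~\ref{thm:lower} cannot be taken convex. Over a convex domain the factor $\sqrt m$ disappears, and it is enough to rescale the original inner product.

\begin{proposition}\label{prop:convex}
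Let $l$ be any surrogate. If $\cx$ is convex and $\cf_H(\cx,C)$ is learnable from $m$ examples, then $C\cdot\operatorname{diam}(\cx)=O(\rho(m))$.
\end{proposition}

\section{Conclusion}

We have determined, up to constant factors, how small a radius is implied by learnability. For the hinge loss there is a class that can be learned from $m$ examples, for which norm-constrained SVM needs about $m^2$ examples and the norm-based bound asks for $m^3$, even in the best coordinates. No class has polynomially larger gaps. Several questions remain.

First, the radius is defined with affine competitors. Our lower bound survives if their norm is measured with an arbitrary kernel (Remark~\ref{rem:kernel}), but not if the competitors themselves may be non-affine. We do not know whether $m^{3/2}$ can be improved in that setting.

Second, the lower bound in Theorem~\ref{thm:svm} is for the worst solution of a constrained program. It does not exclude that a Hilbert norm penalty with a tuned coefficient is always nearly optimal.

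Finally, for losses that are not tame, such as the exponential loss, we have only an upper bound on $R(m)$. We have also not determined the dependence on $\epsilon$ and $\delta$.

\section{Proofs}

\subsection{Background and Notation}

We write $|a|$ for the Euclidean norm of a vector of coefficients. We write $\clip_\beta(u)$ for the point of $[-\beta,\beta]$ that is nearest to $u$.

\subsubsection{Surrogate losses}
The function $\Psi$ is convex, $\Psi(0)=0$ and $\Psi(t)\ge\kappa t$. Hence it is strictly increasing, and for $K\ge1$ we have $\Psi(t/K)\le\Psi(t)/K$ and $\rho(Km)\le K\rho(m)$. Also, $l(0)\ge1$ and
\begin{equation}\label{eq:loss}
l(0)-\kappa u\le l(u)\le l(0)+\Psi(|u|),\qquad \Psi(|u|)\le l(u)+l(-u).
\end{equation}
Suppose that $\beta>0$ and $l(\beta)\le\inf l+\eta$. Then
\begin{equation}\label{eq:clip}
l(yu')\le l(yu)+\eta\qquad\text{for $y=\pm1$ and every $u'$ between $\clip_\beta(u)$ and $u$.}
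\end{equation}
Indeed, if $yu>\beta$ then $l(yu')\le\max\{l(\beta),l(yu)\}$ by convexity. If $yu<-\beta$, we use the fact that $l$ decreases on $(-\infty,0]$. Otherwise $u'=u$.

\subsubsection{Convexity}

\begin{theorem}[{\citealp[Theorem 2, with parameter $\frac12$]{SS}}]\label{thm:RI}
Let $v_1,\dots,v_M$ be vectors in a Hilbert space with $\|\sum_ic_iv_i\|\le|c|$ for all $c\in\reals^M$, and let $S=\sum_i\|v_i\|^2$. There is $I\subset[M]$ with $|I|\ge\lfloor S/4\rfloor$ such that $\|\sum_{i\in I}c_iv_i\|^2\ge\frac S{4M}|c|^2$ for all $c\in\reals^I$.
\end{theorem}

\begin{theorem}[\citealp{Fan}]\label{thm:Fan}
Consider a family of continuous convex functions on a compact convex set. If every finite convex combination of them is non-positive at some point, then there is a point at which all of them are non-positive.
\end{theorem}

\begin{theorem}[\citealp{Ball}]\label{thm:Ball}
If $U_i$ are independent and uniform on $[-1,1]$ and $a\ne0$, then the density of $\sum_ia_iU_i$ is at most $1/(\sqrt2\,|a|)$.
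\end{theorem}

\subsubsection{Sampling and gradient descent}
We use three standard estimates for $n$ i.i.d.\ samples. For the first two, see \citet[Sections 8.3 and 4.7]{Vershynin}. The third follows from the Cauchy--Schwarz inequality.
\begin{itemize}
\item[(S1)] Over a family of sets of VC dimension $d$, the expected maximal deviation of the empirical probabilities is $O(\sqrt{d/n})$.
\item[(S2)] For a vector in $\reals^T$ with i.i.d.\ bounded centered coordinates, and $n\ge T$, the empirical second moment matrix has expected error $O(\sqrt{T/n})$ in operator norm. The constant depends only on the law of a coordinate.
\item[(S3)] On a set of size $N$, the empirical distribution has expected $\ell^1$ error at most $\sqrt{N/n}$.
\end{itemize}

\begin{theorem}[\citealp{Zinkevich}]\label{thm:OGD}
Run projected online subgradient descent with step $\tau$ on convex functions $F_1,\dots,F_n$, over a closed convex set of diameter $d$. Its iterates $u_i$ satisfy, for every $u$ in the set,
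\[
\sum_i\big(F_i(u_i)-F_i(u)\big)\le\frac{d^2}{2\tau}+\frac\tau2\sum_i\|\nabla F_i(u_i)\|^2 .
\]
\end{theorem}

The next two results are needed only for Theorem~\ref{thm:svm}. For a family of real functions, let $\cn(u)$ be its largest $\ell^\infty$ covering number at scale $u$ on $2n$ points.

\begin{theorem}[{\citealp[Theorem 4]{Zhang}}]\label{thm:cover}
For linear functionals of norm at most $R$ on the unit ball of a Hilbert space, $\log\cn(u)=O\big((R/u)^2\log(n(2+R/u))\big)$.
\end{theorem}

\begin{theorem}[\citealp{CMS}]\label{thm:relative}
Fix a family of real functions and $u,\delta'>0$. W.p.\ $\ge1-\delta'$ over $n$ samples, every $g$ in the family satisfies
\[
\Pr(g\le0)\le\widehat{\Pr}(g<u)+2\sqrt{\Pr(g\le0)\,\log\big(4\cn(u/2)/\delta'\big)/n},
\]
where $\widehat{\Pr}$ is the empirical probability.
\end{theorem}

\subsection{Two consequences of learnability}\label{sec:conseq}

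In this section $\cf$ is learnable from $m$ examples. After translating and scaling $\cx$, we may assume that $0\in\cx$ and $C=1$. Fix $\beta_0\ge0$ with
\[
\Delta:=l(0)-l(\beta_0)-\epsilon>0 .
\]

\begin{lemma}[\citealp{DLS}]\label{lem:noise}
Let $\cd,\cd'$ be two distributions, and let $f$ be the output of a learner that runs on $m$ examples from $\cd$. Then $\Err_{\cd'}(f)\le4l(0)m$ w.p.\ $\ge1-2\delta$.
\end{lemma}
\begin{proof}
Let $\tilde\cd=(1-\frac1{2m})\cd+\frac1{2m}\cd'$. If the learner runs on $\tilde\cd$, then w.p.\ $\ge1-\delta$,
\[
\tfrac1{2m}\Err_{\cd'}(f)\le\Err_{\tilde\cd}(f)\le l(0)+\epsilon\le2l(0).
\]
As measures, $\tilde\cd^m\ge(1-\frac1{2m})^m\cd^m\ge\frac12\cd^m$. So the event $\Err_{\cd'}(f)>4l(0)m$ has probability at most $2\delta$ when the learner runs on $\cd$.
\end{proof}

For $x_1,\dots,x_M\in\cx$, define $Q=M\cdot\mathrm{Id}+\sum_ix_i\otimes x_i$, where $(x\otimes x)v=\inner{x,v}x$.

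\begin{lemma}\label{lem:leverage}
There is $M=O(m)$ such that for all $x_1,\dots,x_M\in\cx$, some $i$ satisfies $\inner{x_i,Q^{-1}x_i}\le\frac12$.
\end{lemma}
\begin{proof}
Let $k=\lfloor l(0)m/\Delta\rfloor+1$ and $M=\lceil8k\max\{1,\beta_0^2\}\rceil$. Suppose that there is no such $i$, and put $v_i=Q^{-1/2}x_i$. Then $\sum_iv_i\otimes v_i\preceq\mathrm{Id}$ and $\sum_i\|v_i\|^2>M/2$. By Theorem~\ref{thm:RI}, and since $Q\succeq M\cdot\mathrm{Id}$, there is a set $I$ of $k$ indices with
\[
\Big\|\sum_{i\in I}c_ix_i\Big\|^2\ge M\Big\|\sum_{i\in I}c_iv_i\Big\|^2\ge\frac M8|c|^2\qquad\text{for all }c\in\reals^I.
\]
Hence, for every $\sigma\in\{\pm1\}^I$, the equations $\inner{w,x_i}=\beta_0\sigma_i$ have a solution with $\|w\|^2\le8k\beta_0^2/M\le1$. The uniform distribution $\cd_\sigma$ on $\{(x_i,\sigma_i)\}_{i\in I}$ therefore has $\OPT_{\cd_\sigma}\le l(\beta_0)$.

Choose $\sigma$ uniformly, and let $f$ be the output of the learner on $\cd_\sigma$. By \eqref{eq:loss} and $l\ge0$, we have $l(u)\ge l(0)-\clip_{l(0)}(\kappa u)$. Thus
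\[
\Err_{\cd_\sigma}(f)\ge l(0)-\frac1k\sum_{i\in I}\sigma_i\clip_{l(0)}(\kappa f(x_i)).
\]
The sampled indices contribute at most $ml(0)$ to the sum. Given the sample and $f$, the contribution of the other indices is a symmetric random variable. So w.p.\ $\ge\frac12$ the error is at least $l(0)(1-m/k)>l(\beta_0)+\epsilon$. This contradicts $\delta\le\frac14$.
\end{proof}

\begin{lemma}\label{lem:design}
There are $x_1,\dots,x_M\in\cx$ such that $\inner{x,Q^{-1}x}\le3$ for all $x\in\cx$. Consequently, $\inner{x,x'}_s=\frac13\inner{x,Q^{-1}x'}$ and $x_s=0$ form a renorming, and every $f=\Lambda_{w,b}\in\cf$ satisfies
\begin{equation}\label{eq:newnorm}
\|f\|_s^2=3\inner{w,Qw}\le3M+3\sum_{i=1}^M\big(f(x_i)-f(0)\big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
The operator $Q/M$ is a finite rank perturbation of the identity. Its determinant is bounded over all choices of the points, since $\cx$ is bounded. Choose points for which it is at least half of its supremum, and take $i$ from Lemma~\ref{lem:leverage}. Let $Q_i=Q-x_i\otimes x_i$. Replacing $x_i$ by any $x\in\cx$ multiplies the determinant by
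\[
\big(1-\inner{x_i,Q^{-1}x_i}\big)\big(1+\inner{x,Q_i^{-1}x}\big)\ge\tfrac12\big(1+\inner{x,Q^{-1}x}\big).
\]
This factor is at most $2$, which proves the first claim. The rest follows because $Q$ is bounded, positive and invertible.
\end{proof}

\subsection{A random point set}

Let $0<q\le10^{-4}$ and $T\ge2$. Let $\nu$ be the law of $(h,\chi)\in\reals^T\times\reals^T$, where the pairs $(h_t,\chi_t)$ are independent and distributed as follows. With probability $q$, $h_t=0$ and $\chi_t$ is a uniform sign. Otherwise, $h_t$ is uniform on $[-1,1]$ and $\chi_t=0$. We write $a\cdot h=\sum_ta_th_t$, and similarly for $\chi$.

\begin{lemma}\label{lem:points}
There is a set $\Omega$ of size $N$, where $q^{-2}T\le N=O_q(T)$, and there are functions $h_t,\chi_t:\Omega\to[-1,1]$, $t\in[T]$, with the following properties. Here $\mu$ is the uniform probability measure on $\Omega$, norms are taken in $L^p(\mu)$, and $B_t=\{h_t=0\}$.
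\begin{itemize}
\item[(a)] $|\chi_t|=1_{B_t}$, and the law of $(h,\chi)$ under $\mu$ is invariant under each of the maps $h\mapsto-h$ and $\chi\mapsto-\chi$.
\item[(b)] For all $a$, $\ \|a\cdot h\|_2\le|a|$, $\ \|a\cdot\chi\|_2\le\sqrt{2q}\,|a|\ $ and $\ \|\sum_ta_t(1_{B_t}-q)\|_2\le|a|$.
\item[(c)] For all $a,a'$ and every interval $I$, the probabilities of the event $a\cdot h+a'\cdot\chi\in I$ under $\mu$ and under $\nu$ differ by at most $q^2$.
\item[(d)] For all $a$, $\ \|a\cdot h\|_1\ge|a|/20\ $ and $\ \|a\cdot\chi\|_1\ge q|a|/5$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw $N/4$ samples from $\nu$. Under $\nu$, the three vectors in (b) have i.i.d.\ centered coordinates, with variances $(1-q)/3$, $q$ and $q(1-q)$. The events in (c) form a family of VC dimension $O(T)$. By (S1) and (S2), the empirical measure satisfies (b) and (c) with positive probability, once $N/T$ is large enough in terms of $q$. Now replace each sample by its four copies $(\pm h,\pm\chi)$, and let $\Omega$ index the resulting list. Properties (b) and (c) are preserved by sign changes and by averaging of measures, and (a) holds almost surely.

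For (d), let $|a|=1$, and let $Z$ be $a\cdot h$ or $a\cdot\chi$. Its variance $v$ under $\nu$ is $(1-q)/3$ or $q$, and $\E_\nu Z^4\le v+3v^2\le4v$. By H\"older's inequality, $\E_\nu|Z|\ge v^{3/2}/\sqrt{4v}=v/2$. Since $\min\{|Z|,1\}\ge|Z|-Z^2/4$, property (c) gives
\[
\|Z\|_1\ge\int_0^1\mu(|Z|>u)\,du\ge\E_\nu\min\{|Z|,1\}-q^2\ge\frac v4-q^2 .
\]
Both bounds follow.
\end{proof}

We write $(f,g)$ for the inner product of $L^2(\mu)$. By (a), the constants, the span of the $h_t$, and the span of the $\chi_t$ are mutually orthogonal. Let $E$ be the span of all the $h_t$ and $\chi_t$.

\begin{lemma}\label{lem:correct}
Let $J\subset\Omega$ satisfy $\mu(J)\le9q^2$. Every $u:J\to[-1,1]$ extends to a function $g:\Omega\to[-1,1]$ that belongs to $E^\perp$.
\end{lemma}
\begin{proof}
Let $e=a\cdot h+a'\cdot\chi\in E$. By (a) and the triangle inequality, $\|e\|_1$ is at least $\|a\cdot h\|_1$ and at least $\|a'\cdot\chi\|_1$. So, by (b) and (d),
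\[
\int_J|e|\,d\mu\le3q\|e\|_2\le3q\big(20+5\sqrt{2/q}\big)\|e\|_1\le\tfrac12\|e\|_1 .
\]
That is, $\int_J|e|\,d\mu\le\int_{J^c}|e|\,d\mu$. Hence $e|_{J^c}\mapsto-\int_Jue\,d\mu$ is a well defined linear functional of norm at most $1$ on a subspace of $L^1(J^c,\mu)$. By the Hahn--Banach theorem it is represented by a function from $J^c$ to $[-1,1]$. This function is the required extension.
\end{proof}

The next lemma says that a combination of the $h_t$ is rarely small, unless it is essentially a multiple of a single $h_t$.

\begin{lemma}\label{lem:smallball}
Let $a\in\reals^T$ and $b\in\reals$. Let $t$ maximize $|a_t|$, and let $a'$ be obtained from $a$ by setting $a_t$ to zero. If $\sigma:=|a'|+|b|>0$, then
\[
\mu\big(|a\cdot h+b|\le q^7\sigma\big)\le6q^2 .
\]
\end{lemma}
\begin{proof}
By (c), it is enough to prove the bound $5q^2$ under $\nu$.

Assume first that $|a'|\ge q^4\sigma$. Sort the indices by decreasing $|a_i|$, and split them into those in odd and those in even positions. In each group, the total weight $\sum a_i^2$ is at least $|a'|^2/2$. By Markov's inequality, the indices with $h_i=0$ carry more than half of the weight of a group w.p.\ at most $2q$. This happens in both groups w.p.\ at most $4q^2$. Otherwise, the indices with $h_i\ne0$ have weight at least $|a'|^2/4$. Condition on this set of indices. By Theorem~\ref{thm:Ball}, the event in question has conditional probability at most $2q^7\sigma\cdot\sqrt2/|a'|\le q^2$.

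Assume now that $|a'|<q^4\sigma$, so that $|b|\ge\sigma/2$. By Chebyshev's inequality, $|a'\cdot h|>q^3\sigma$ w.p.\ at most $q^2$. Otherwise, the event implies $|a_th_t+b|\le4q^3|b|$. This is possible only if $h_t\ne0$ and $|a_t|\ge|b|/2$. Its probability is then at most $4q^3|b|/|a_t|\le8q^3\le q^2$.
\end{proof}

\subsection{The class and its learner}\label{sec:class}

Let $l$ be tame. Put
\[
\eta=\min\Big\{\frac{\epsilon\delta}{100\,l(0)},\ \frac{l(0)-\inf l-\epsilon}2\Big\},
\]
and choose $\beta>0$ with $l(\beta)\le\inf l+\eta$. For the hinge loss take $\beta=1$. Define
\[
C=2\beta,\qquad q=\min\Big\{10^{-4},\ \frac\eta{3(l(0)+\Psi(3\beta))}\Big\},\qquad K_0=3Cq^{-8},\qquad K=3K_0q^{-3}.
\]
These constants depend only on $l,\epsilon,\delta$. Given $T$, take $\Omega$ from Lemma~\ref{lem:points}, and let
\[
\Gamma=\frac{\rho(N)}{(1+K)C}.
\]
Let $H=\reals^T\oplus E^\perp$, with $\|(a,g)\|^2=|a|^2+\|g\|_2^2$. For $w=(a,g)\in H$, define a function on $\Omega$ by
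\[
f_w=\Gamma\,a\cdot h+a\cdot\chi+g .
\]
For $\omega\in\Omega$, let $x_\omega\in H$ be the vector with $\inner{w,x_\omega}=f_w(\omega)$ for all $w$. These vectors are distinct, by Lemma~\ref{lem:correct} with $|J|=2$. We set $\cx=\{x_\omega:\omega\in\Omega\}$ and identify $\cx$ with $\Omega$. Our class is
\[
\cf=\cf_H(\cx,C)=\{f_w+b:\|w\|\le C,\ b\in\reals\}.
\]
By (b) and orthogonality,
\begin{equation}\label{eq:smallpart}
\|a\cdot\chi+g\|_2\le\|w\| .
\end{equation}

\begin{lemma}\label{lem:shrink}
Let $f\in\cf$, $\theta\ge2C$, $\lambda=C/\theta$ and $\mu(J)\le9q^2$. There is $f'\in\cf$ with $\|f'-\lambda f\|_\infty\le\beta$ such that
\[
l(yf'(\omega))\le l(yf(\omega))+\eta\qquad\text{for $y=\pm1$, whenever $\omega\in J$ or $|f(\omega)|>\theta$.}
\]
At all other points, $|f'(\omega)|\le3\beta$.
\end{lemma}
\begin{proof}
Let $I=\{|f|\le\theta\}$. Since $\lambda\le\frac12$ and $\lambda\theta=2\beta$, we have $|\clip_\beta(f)-\lambda f|\le\beta$ on $I$. By Lemma~\ref{lem:correct} there is $g\in E^\perp$ with $\|g\|_\infty\le\beta$ that equals $\clip_\beta(f)-\lambda f$ on $I\cap J$. Let $f'=\lambda f+g$. Its linear part has norm at most $C/2+\beta=C$, so $f'\in\cf$.

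On $I\cap J$ we have $f'=\clip_\beta(f)$. Outside $I$, the function $f'$ has the sign of $f$, and
\[
\beta\le\lambda|f|-\beta\le|f'|\le\lambda|f|+\beta\le|f| .
\]
In both cases \eqref{eq:clip} applies. On $I\setminus J$ we have $|f'|\le\lambda\theta+\beta=3\beta$.
\end{proof}

For $t\in[T]$, let
\[
\cg_t=\big\{(\alpha,\varphi)\in\reals\times L^2(\mu):\ |\alpha|\le C\Gamma,\ \|\varphi\|_2\le K,\ \alpha h_t+\varphi\in\cf\big\}.
\]
This is a compact convex set that contains $0$. The \emph{error} of a member of $\cg_t$ is the error of $\alpha h_t+\varphi$.

\begin{lemma}[main]\label{lem:list}
For every distribution $\hat p$ on $\Omega$ there is a set $\ct\subset[T]$ of size at most $q^{-4}+1$ with the following property. Suppose that the marginal $p$ of $\cd$ is within total variation distance $q$ of $\hat p$. Then for every $f\in\cf$ there are $t\in\ct$ and a member of $\cg_t$ with error at most $\Err_\cd(f)+3\eta$.
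\end{lemma}
\begin{proof}
\emph{The list.} Let $J_0=\{\omega:\hat p(\omega)>1/(q^2N)\}$, so that $\mu(J_0)\le q^2$. Let $\ct$ consist of the index $1$ and of all $t$ with $\hat p(B_t\setminus J_0)>2q$. The function $\pi=N\hat p\cdot1_{J_0^c}$ satisfies $0\le\pi\le q^{-2}$ and $\|\pi\|_1\le1$. Hence $\|\pi\|_2^2\le q^{-2}$. If $\hat p(B_t\setminus J_0)>2q$, then $(\pi,1_{B_t}-q)>q$. By the dual form of the last inequality in (b),
\[
\sum_t(\pi,1_{B_t}-q)^2\le\|\pi\|_2^2\le q^{-2}.
\]
So $|\ct|\le q^{-4}+1$. For $t\notin\ct$ we have $p(B_t\setminus J_0)\le3q$.

\emph{One large direction suffices.} Let $f=f_w+b$ with $w=(a,g)$. We show that there is $f_1=\alpha h_t+\varphi\in\cf$, for some $t\in[T]$, with
\begin{equation}\label{eq:onedir}
|\alpha|\le C\Gamma,\qquad\|\varphi\|_2\le K_0,\qquad\Err_\cd(f_1)\le\Err_\cd(f)+\eta .
\end{equation}
Define $t$ and $a'$ as in Lemma~\ref{lem:smallball}, and let $\sigma=\Gamma|a'|+|b|$ and $\theta=q^7\sigma/2$. By (b) and \eqref{eq:smallpart},
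\[
\|f-\Gamma a_th_t\|_2\le\sigma+C .
\]
If $\theta\le C/q$, the right hand side is at most $K_0$, and we take $f_1=f$. Otherwise, let $J=\{|f|\le\theta\}$. By Lemma~\ref{lem:smallball} applied to $\Gamma a$, and by Markov's inequality,
\[
\mu(J)\le\mu\big(|\Gamma a\cdot h+b|\le2\theta\big)+\mu\big(|a\cdot\chi+g|>\theta\big)\le7q^2 .
\]
Let $f_1$ be given by Lemma~\ref{lem:shrink}. Its loss exceeds that of $f$ by at most $\eta$ on every example. With $\lambda=C/\theta$ and $\alpha=\lambda\Gamma a_t$,
\[
\|f_1-\alpha h_t\|_2\le\lambda(\sigma+C)+\beta\le2Cq^{-7}+C\le K_0 .
\]
This proves \eqref{eq:onedir}. If $t\in\ct$, we are done.

\emph{Directions outside the list are not needed.} Suppose that $t\notin\ct$. It is enough to find $f_2\in\cf$ with $\|f_2\|_2\le K$ and $\Err_\cd(f_2)\le\Err_\cd(f_1)+2\eta$, because then $(0,f_2)\in\cg_1$. Let $\theta'=q^2|\alpha|/2$. If $\theta'\le K_0/q$, then $\|f_1\|_2\le|\alpha|+K_0\le K$, and we take $f_2=f_1$. Otherwise, let
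\[
J'=J_0\cup\{0<|h_t|\le q^2\}\cup\{|\varphi|>\theta'\}.
\]
By (c) and Markov's inequality, $\mu(J')\le q^2+3q^2+q^2$. Let $f_2$ be the function that Lemma~\ref{lem:shrink} gives for $f_1,\theta',J'$. Then $\|f_2\|_2\le2Cq^{-2}+K_0+\beta\le K$.

A point outside $J'$ at which $|f_1|\le\theta'$ has $|\alpha h_t|\le2\theta'$, that is, $|h_t|\le q^2$. It therefore lies in $B_t\setminus J_0$. These points have $p$-measure at most $3q$, and $|f_2|\le3\beta$ on them. Hence
\[
\Err_\cd(f_2)\le\Err_\cd(f_1)+\eta+3q\big(l(0)+\Psi(3\beta)\big)\le\Err_\cd(f_1)+2\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:learn}
The class $\cf$ is learnable from $O(T)$ examples.
\end{lemma}
\begin{proof}
The learner uses three independent samples, each of size $n$, where $n$ is a large enough constant multiple of $N$.

\emph{The first sample.} By (S3), w.p.\ $\ge1-\delta/3$ the empirical marginal $\hat p$ is within distance $q$ of the true one. Assume that this is the case, and take $\ct$ from Lemma~\ref{lem:list}. Let $\alpha_j=(1-\eta)^jC\Gamma$ for $j\ge0$. For each $t\in\ct$ we consider the following convex subsets of $\cg_t$, which we call \emph{pieces}. The central piece is defined by $|\alpha|\le2\sqrt N$. For each $j$ with $\alpha_j\ge\sqrt N$ there are two more pieces, defined by $\alpha=\alpha_j$ and by $\alpha=-\alpha_j$. Empty pieces are ignored.

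Every member of $\cg_t$ can be moved into a piece by multiplying it by a factor in $[1-\eta,1]$. By convexity, this increases its error by at most $\eta l(0)$. Apply Lemma~\ref{lem:list} to some $f$ with error at most $\OPT_\cd+\eta$. It follows that some piece contains a point $u$ with error at most $\OPT_\cd+5\eta l(0)$.

\emph{The second sample.} On each piece we run online subgradient descent on the losses $F_i$ of the examples, with respect to the norm $(\alpha^2+\sum_\omega\varphi(\omega)^2)^{1/2}$. In this norm each piece has diameter $d=O(\sqrt N)$. Let $L$ be the Lipschitz constant of $\sqrt{1+l}$. The subgradients of $l$ are at most $2L\sqrt{1+l}$ in absolute value, and $|h_t|\le1$, so $\|\nabla F_i\|^2\le8L^2(1+F_i)$. On the piece that contains $u$, Theorem~\ref{thm:OGD} with $\tau=\eta/(4L^2)$ gives
\[
\frac{1-\eta}n\sum_iF_i(u_i)\le\frac1n\sum_iF_i(u)+\eta+\frac{2L^2d^2}{\eta n}.
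\]
For $n/N$ large enough, the last term is at most $\eta$.

The \emph{candidate} of a piece is the average of its iterates. Take expectations, and use Jensen's inequality and the independence of $u_i$ from the $i$'th example. The candidate $f^*$ of the piece that contains $u$ has expected error at most
\[
\frac{\OPT_\cd+7\eta l(0)}{1-\eta}\le\OPT_\cd+16\eta l(0).
\]
Since $f^*\in\cf$, its excess error is non-negative. By Markov's inequality and the choice of $\eta$, w.p.\ $\ge1-\delta/3$ we have $\Err_\cd(f^*)\le\OPT_\cd+\epsilon/2$.

\emph{The third sample.} We return the candidate $\hat f$ of least empirical error. For a candidate $f$, let $W(f)$ be its maximal loss on $\Omega\times\{\pm1\}$. We claim that $\sum_fW(f)=O(N)$. In every piece, $\|\varphi\|_\infty\le K\sqrt N$. So a central candidate has $\|f\|_\infty=O(\sqrt N)$, and $W(f)=O(N)$ by tameness. A candidate with $|\alpha|=\alpha_j$ has
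\[
\|f\|_\infty\le(1+K)\alpha_j=(1-\eta)^j\rho(N),\qquad\text{so}\qquad W(f)\le l(0)+(1-\eta)^jN .
\]
There are $O(1)$ values of $t$, and $O(\log N)$ values of $j$ because $\rho(N)\le N/\kappa$. The claim follows.

The loss of $f$ has variance at most $W(f)\Err_\cd(f)$. By Chebyshev's inequality, its empirical error deviates from $\Err_\cd(f)$ by more than $\eta(1+\Err_\cd(f))$ w.p.\ at most $W(f)/(\eta^2n)$. By the claim, for $n/N$ large enough, w.p.\ $\ge1-\delta/3$ no candidate has such a deviation. In that case
\[
1+\Err_\cd(\hat f)\le\frac{1+\eta}{1-\eta}\big(1+\Err_\cd(f^*)\big).
\]
Hence $\Err_\cd(\hat f)\le\Err_\cd(f^*)+12\eta l(0)\le\OPT_\cd+\epsilon$.
\end{proof}

\subsection{Proofs of the main Theorems}

Theorem~\ref{thm:main} is immediate from Theorem~\ref{thm:lower} and the first part of Theorem~\ref{thm:upper}.

\subsubsection{Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:learn}, we can choose $T=\Theta(m)$ so that the class of Section~\ref{sec:class} is learnable from $m$ examples. Then $N=\Theta(m)$ and $\Gamma=\Theta(\rho(m))$.

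By (c), $\mu(B_t)\ge q/2$. Let $\cd_t$ be the distribution of $(\omega,\chi_t(\omega))$, where $\omega$ is uniform in $B_t$. The function $\beta(\Gamma h_t+\chi_t)$ belongs to $\cf$ and equals $\beta\chi_t$ on $B_t$. Thus
\[
\OPT_{\cd_t}\le l(\beta)\le l(0)-\epsilon-\eta ,
\]
and for the hinge loss $l(\beta)=0$.

Define $z_t\in H$ by $\inner{w,z_t}=(f_w,\chi_t)$. Since $\chi_t$ has mean zero, \eqref{eq:loss} gives
\begin{equation}\label{eq:source}
\Err_{\cd_t}(f_w+b)\ge l(0)-\kappa\,\frac{\inner{w,z_t}}{\mu(B_t)}\qquad\text{for all }w\in H,\ b\in\reals.
\end{equation}
For $w=(a,g)$ we have $\inner{w,z_t}=(a\cdot\chi,\chi_t)$. By (b), the Gram matrix of the $\chi_t$ has norm at most $2q$, so
\begin{equation}\label{eq:Z}
\Big(\sum_t\inner{w,z_t}^2\Big)^{1/2}\le2q|a| .
\end{equation}
On the other hand, $\Gamma a\cdot h$ is the orthogonal projection of $f_w+b$ on the span of the $h_t$. By (d), $\|f_w+b\|_2\ge\Gamma|a|/20$. Therefore
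\begin{equation}\label{eq:forms}
\sum_t\inner{w,z_t}^2\le\Big(\frac{40q}\Gamma\Big)^2\|f_w+b\|_2^2\qquad\text{for all }w\in H,\ b\in\reals .
\end{equation}

Now let $s$ be a renorming. As $H$ is finite dimensional, there are vectors $w_j$ such that $\|x\|_s^2=\sum_j\inner{w_j,x}^2$ for all $x$. Apply \eqref{eq:forms} to $w_j$ with $b=-\inner{w_j,x_s}$, and sum over $j$. We get
\[
\sum_t\|z_t\|_s^2\le\Big(\frac{40q}\Gamma\Big)^2\int\|x_\omega-x_s\|_s^2\,d\mu(\omega)\le\Big(\frac{40q}\Gamma\Big)^2 .
\]
So $\|z_t\|_s\le40q/(\Gamma\sqrt T)$ for some $t$. For this $t$, \eqref{eq:source} shows that every affine $f$ satisfies
\[
\Err_{\cd_t}(f)\ge l(0)-\frac{80\kappa\,\|f\|_s}{\Gamma\sqrt T}.
\]
Since $\Gamma\sqrt T=\Theta(\sqrt m\,\rho(m))$, the theorem follows. \qed

\begin{remark}\label{rem:kernel}
The same bound holds for affine $f$ if $\|f\|_s$ is replaced by $\inf_b\|f-b\|_{H_k}$, where $H_k$ is the reproducing kernel Hilbert space of any kernel on $\cx$ with $k(x,x)\le1$. To see this, sum \eqref{eq:forms} over an orthonormal basis $f_{w_j}+b_j$ of the space of affine functions in $H_k$, and use $\sum_j(f_{w_j}(x)+b_j)^2\le k(x,x)$.
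\end{remark}

\subsubsection{Theorem~\ref{thm:upper} and Proposition~\ref{prop:convex}}

We normalize as in Section~\ref{sec:conseq}, and use the renorming of Lemma~\ref{lem:design}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first part, fix $f_0\in\cf$ and let $A=\rho(8l(0)m)=O(\rho(m))$. The set
\[
\mathcal K=\{\Lambda_{w,b}:\|w\|\le1,\ |b|\le A+\sup\nolimits_{x\in\cx}\|x\|\}
\]
is convex and weakly compact. Consider the following weakly continuous convex functions of $f$, indexed by $x\in\cx$ and $y=\pm1$:
\[
F_{x,y}(f)=l(yf(x))-l(yf_0(x))-\epsilon,\qquad G_x(f)=\frac{l(f(x))+l(-f(x))}2-4l(0)m .
\]
By \eqref{eq:loss}, $G_x(f)\le0$ implies $|f(x)|\le A$. A finite convex combination of these functions has the form
\[
\theta\big(\Err_\cd(f)-\Err_\cd(f_0)-\epsilon\big)+(1-\theta)\big(\Err_{\cd'}(f)-4l(0)m\big).
\]
Here $\theta\in[0,1]$, the distributions $\cd,\cd'$ are finitely supported, and under $\cd'$ the label is a uniform sign that is independent of $x$. (A distribution that has weight zero is chosen arbitrarily.)

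Run the learner on $\cd$. By Lemma~\ref{lem:noise}, w.p.\ $\ge1-3\delta>0$ its output $f$ makes both parentheses non-positive. In particular $G_x(f)\le0$ for some $x$, so $f\in\mathcal K$. By Theorem~\ref{thm:Fan}, a single $f\in\mathcal K$ makes all the $F_{x,y}$ and all the $G_x$ non-positive. It satisfies $\sup_\cx|f|\le A$, and by \eqref{eq:newnorm}, $\|f\|_s^2\le3M(1+4A^2)=O(m\rho(m)^2)$.

For the second part, form a list of $2M$ points from $x_1,\dots,x_M$ and $M$ copies of $0$. Let $\cd'$ be uniform on this list, with an independent uniform label. Let $u\in\reals^{2M}$ be the vector of values of the output $f$ on the list. By Lemma~\ref{lem:noise} and \eqref{eq:loss}, w.p.\ $\ge1-2\delta$,
\[
\sum_i\Psi(|u_i|)\le16l(0)mM\le K'm^2
\]
for a constant $K'\ge1$. Then $\sum_i\Psi(|u_i|/K')\le m^2$. Splitting $u/K'$ into $O(1)$ blocks of at most $m$ coordinates shows that $|u|=O(r(m))$. By \eqref{eq:newnorm}, $\|f\|_s^2\le3M+6|u|^2$. This is $O(r(m)^2)$, since $r(m)\ge\sqrt m\,\rho(m)$.
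\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Write two points of $\cx$ as $z\pm dv$ with $\|v\|=1$. We may assume that $d\ge\beta_0$, so that $z\pm\beta_0v\in\cx$. Apply the first part of Theorem~\ref{thm:upper} to $f_0(x)=\inner{v,x-z}$, and let $f=\Lambda_{w,b}$ be the result. Averaging over the two examples $(z\pm\beta_0v,\pm1)$ and using \eqref{eq:loss}, we get $l(0)-\kappa\beta_0\inner{w,v}\le l(\beta_0)+\epsilon$. Hence
\[
\frac{2d\Delta}{\kappa\beta_0}\le2d\inner{w,v}=f(z+dv)-f(z-dv)=O(\rho(m)).\qedhere
\]
\end{proof}

\subsubsection{Theorem~\ref{thm:every}}

Choose $\beta>0$ with $l(\beta)\le\inf l+\epsilon/4$. Let $k=\lfloor c_1m\rfloor$, where $c_1\le\frac16$ is a small constant, and let $\cx=\{0,e_1,\dots,e_k\}\subset\reals^k$. Every function on $\cx$ is affine. We take $C$ so large that all the functions below belong to $\cf$.

Let $\hat f$ minimize the empirical error over $[-\beta,\beta]^\cx$. By \eqref{eq:clip}, the least true error in this set is at most $\OPT_\cd+\epsilon/4$. The losses of its members are bounded by $l(0)+\Psi(\beta)$. So by (S3), if $c_1$ is small enough and $m$ is large, then $\Err_\cd(\hat f)\le\OPT_\cd+\epsilon/2$ w.p.\ $\ge1-\delta/2$.

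Let $u\in\reals^k$ consist of the $k$ coordinates of largest absolute value of a vector that attains $r(m)$. Then $\sum_i\Psi(|u_i|)\le m^2$ and $|u|\ge\sqrt{k/m}\,r(m)$. Let $\tau\le\frac12$ be a small constant. Our learner returns $\hat f$, unless all $m$ instances in the sample equal $0$. In that case it draws uniform $j\in[k]$ and $\sigma\in\{\pm1\}^k$, and returns
\[
f=\Lambda_{w,\hat f(0)},\qquad w_i=\tau\sigma_iu_{i+j}\quad\text{(indices modulo $k$).}
\]
The loss of $f$ at $e_i$ is at most $l(0)+\Psi(\beta+\tau|u_{i+j}|)$. By convexity this is at most $O(1)+\tau\Psi(|u_{i+j}|)$.

Let $p=\Pr_\cd(x\ne0)$. The modification increases the error by at most the contribution of $e_1,\dots,e_k$ to $\Err_\cd(f)$, which we count as zero when there is no modification. This is a non-negative random variable, with expectation at most
\[
(1-p)^m\,p\,\Big(O(1)+\frac{\tau m^2}k\Big)\le O\Big(\frac1m\Big)+\frac{\tau m}k\le\frac{\epsilon\delta}4
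\]
for small $\tau$ and large $m$. So it exceeds $\epsilon/2$ w.p.\ at most $\delta/2$, and the algorithm learns $\cf$.

Now let $\cd$ be uniform on $(0,\pm1)$, and let $s$ be a renorming. Since $0,e_i\in\cx$, we have $\|e_i\|_s\le2$. Regarding $w$ as a point of $\reals^k$,
\[
\E_\sigma\|w\|_s^2=\sum_iw_i^2\|e_i\|_s^2\le4|w|^2 .
\]
So w.p.\ $\ge0.99$ we have $\|w\|_s\le20|w|$, and then $\|f\|_s\ge|w|^2/\|w\|_s\ge\tau|u|/20=\Omega(r(m))$. \qed

\begin{remark}
The learner can be made deterministic. Modify $\hat f$ only if, in addition, each label appears at least $m/3$ times. Given the two counts, the sequence of labels is uniform over at least $2^{m/3}\ge k2^k$ strings. Map these strings as evenly as possible onto the pairs $(j,\sigma)$. Each pair then has at most twice its uniform probability, and only the constants in the proof change.
\end{remark}

\subsubsection{SVM -- Theorem~\ref{thm:svm}}

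\begin{proof}[Proof of the upper bound]
Take $s$ from Lemma~\ref{lem:design}. Choose $R=\Theta(m^{3/2})$ so that $\cb=\cb(s,R)$ contains all the functionals supplied by the first part of Theorem~\ref{thm:upper}. Members of $\cb$ are bounded by $2R$ on $\cx$. Let $\xi$ be a small constant multiple of $\epsilon$, and let $n\ge m$. We claim that for $u\ge\xi/2$ the covering numbers of $\cb$ satisfy
\begin{equation}\label{eq:entropy}
\log\cn(u)=O\big(\min\{m,\,1+R^2/u^2\}\log n\big).
\end{equation}
The second bound in the minimum follows from Theorem~\ref{thm:cover} and a grid for the bias. For the first, let $V$ be the span of $x_1,\dots,x_M$. The operator $Q$ preserves $V$ and acts on $V^\perp$ as multiplication by $M$. So Lemma~\ref{lem:design} gives $\|P_{V^\perp}x\|^2\le3M$ for all $x\in\cx$. Write $f\in\cb$ as the sum of $\inner{w,P_{V^\perp}x}$ and $\inner{w,P_Vx}+b$. By Theorem~\ref{thm:cover}, the first summands have a cover of log-size $O(m\log n)$. The second summands lie in a space of dimension at most $M+1$ and are bounded by $2R+\sqrt{3M}$. By comparison of volumes, they have a cover of log-size $O(m\log m)$. This proves \eqref{eq:entropy}.

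Let $t_j=(1+\xi)^j-1$ and $d_j=t_j-t_{j-1}=\xi(1+\xi)^{j-1}$. Let $J=O(\log m)$ be the least integer with $t_J\ge1+2R$. For $f\in\cb$, let $\ell\in[0,1+2R]$ denote its hinge loss on an example, and let $\widehat\Err(f)$ denote its empirical error. For $2\le j\le J$, apply Theorem~\ref{thm:relative} to the functions $t_j-1+yf(x)$, with $u=d_j$ and $\delta'=\delta/(2J)$. Using $2\sqrt{ab}\le\xi a+b/\xi$, we find that w.p.\ $\ge1-\delta/2$, for all $f\in\cb$ and all such $j$,
\[
(1-\xi)\Pr(\ell\ge t_j)\le\widehat{\Pr}(\ell>t_{j-1})+O\Big(\min\{m,\,1+R^2/d_j^2\}\frac{\log n}n\Big).
\]
We multiply by $d_{j+1}=(1+\xi)^2d_{j-1}$ and sum over $j$. Note that
\[
\Err_\cd(f)\le t_2+\sum_{j=2}^Jd_{j+1}\Pr(\ell\ge t_j),\qquad\sum_{j=2}^Jd_{j-1}\widehat{\Pr}(\ell>t_{j-1})\le\widehat\Err(f).
\]
Also, $\sum_jd_j\min\{m,1+R^2/d_j^2\}=O(R\sqrt m)=O(m^2)$, as is seen by splitting the geometric sum at $d_j=R/\sqrt m$. Hence, for a suitable $n=O(m^2\log m)$, all $f\in\cb$ satisfy
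\[
(1-\xi)\Err_\cd(f)\le(1+\xi)^2\,\widehat\Err(f)+4\xi .
\]

By Theorem~\ref{thm:upper}, there is $f^*\in\cb$ whose loss is bounded by $O(m)$ and whose error is at most $\OPT_\cd+\epsilon+\xi\le2$. By Chebyshev's inequality, $\widehat\Err(f^*)\le\Err_\cd(f^*)+\xi$ w.p.\ $\ge1-\delta/2$. On the two events, every empirical minimizer has error at most
\[
\frac{(1+\xi)^2(\OPT_\cd+\epsilon+2\xi)+4\xi}{1-\xi}.
\]
For $\xi/\epsilon$ small enough, this is at most $\OPT_\cd+2\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bound]
We use the notation of Section~\ref{sec:class} and of the proof of Theorem~\ref{thm:lower}. Here $C=2$, $\kappa=1$ and $\Gamma,T=\Theta(m)$. Let $\zeta=1-2\epsilon$, and suppose that $(s,R)$ succeeds with $n$ examples. Then for every $t$, the set $\cb(s,R)$ contains a functional whose error on $\cd_t$ is at most $2\epsilon$. By \eqref{eq:source}, its linear part $w_t$ satisfies $\inner{w_t,z_t}\ge\zeta q/2$. By Theorem~\ref{thm:lower}, we also have $R\ge1$ when $m$ is large.

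Equip $H$ with the Euclidean norm $\|w\|_*^2=\|w\|^2/C^2+\|\Lambda_{w,0}\|_s^2/R^2$, and consider the map $Z:H\to\reals^T$ given by $Zw=(\inner{w,z_t})_t$. Since $\|w_t\|_*^2\le2$, the squared Hilbert--Schmidt norm of $Z$ is at least $T\zeta^2q^2/8$. By \eqref{eq:Z}, its operator norm is at most $4q$. If $k$ of its singular values are at least $\zeta q/4$, then
\[
T\zeta^2q^2/8\le16q^2k+T\zeta^2q^2/16,\qquad\text{so}\qquad k\ge\zeta^2T/256 .
\]
Let $W\subset H$ be the span of the corresponding $k$ singular vectors. If $w=(a,g)\in W$ and $\|w\|_*=1$, then $|a|\ge\zeta/8$ by \eqref{eq:Z}. By (d) and \eqref{eq:smallpart}, for large $m$,
\[
\|f_w\|_1\ge\Gamma|a|/20-C\ge\zeta\Gamma/200 .
\]

Let $\lambda=400/(\zeta\Gamma)$. Define $\cd$ as follows. The label is always $1$. The instance is drawn from $\mu$ w.p.\ $\lambda$, and otherwise it is a fixed point of $\Omega$. Clearly $\OPT_\cd=0$. Suppose that $n\le(k-3)/(2\lambda)$. Then w.p.\ $\ge\frac12$, at most $k-3$ instances are drawn from $\mu$. In that case there is $w\in W$ with $\|w\|_*=1$ such that $\inner{w,\cdot}$ vanishes at $x_s$ and on the whole sample. The functionals $1+f_w$ and $1-f_w$ both belong to $\cb(s,R)$ and have zero empirical error. However,
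\[
\Err_\cd(1+f_w)+\Err_\cd(1-f_w)\ge\lambda\|f_w\|_1\ge2 ,
\]
so one of them has error at least $1>2\epsilon$. This contradicts $\delta\le\frac14$. Hence $n>(k-3)/(2\lambda)=\Omega(m^2)$.
\end{proof}

\end{document}
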